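# A monotone variational principle with optimal growth, porosity and cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space ordered by a closed convex cone on which the norm is monotone, and let $1\le q<\infty$. We ask when every proper, lower semicontinuous, bounded-from-below function on a bounded closed subset of $X$ acquires a minimum with growth of order $q$ after a small continuous convex *increasing* function is added. We prove that this happens exactly when the increments of every bounded decreasing sequence are $q$-summable. For a Banach lattice, this means a lower $q$-estimate. If $X$ is reflexive and $q>1$, the perturbation can be taken of class $C^1$. For increasing Lipschitz costs on a Banach lattice, we also show that the problems which are ill posed at a given accuracy form a porous set, for all accuracies and all bounded closed constraint sets, exactly when the lattice has finite cotype.

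## 1. Introduction

Many optimization models require an increasing cost function, and a perturbation of such a model should keep this property. Consider the problem

$$f(x)\to\min,\qquad x\in K,\tag{1.1}$$

where $K$ is a closed subset of an ordered Banach space $X$. The principles of Ekeland [9] and of Borwein and Preiss [2] give small perturbations after which the cost satisfies

$$f(x)\ge f(\bar x)+c\|x-\bar x\|^q,\qquad x\in K,\tag{1.2}$$

for some $\bar x\in K$ and $c>0$. This estimate contains existence, uniqueness, an error bound and Hölder stability of the solution. But the perturbations are built from the norm and are not increasing.

Rubinov and Zaslavski [11] introduced perturbations which preserve monotonicity and proved generic existence of solutions. Zaslavski [13] showed that the exceptional set is $\sigma$-porous; for the unordered case see [8]. The basic assumption in [13] is that bounded decreasing sequences converge. The well-posedness obtained there is qualitative and one-sided: approximate solutions lie almost *below* the solution, but need not be close to it.

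We determine which estimates (1.2) can be reached without giving up monotonicity. Throughout, the norm is monotone on the positive cone and constraint sets are bounded. The answer depends only on the following property:

**(A$_q$)** every norm bounded decreasing sequence $\{x_i\}\subset X$ satisfies $\sum_i\|x_{i+1}-x_i\|^q<\infty$.

Under (A$_q$), a small convex increasing perturbation produces (1.2). It can be smooth when $X$ is reflexive and $q>1$ (Section 3). If (A$_q$) fails, there is a compact convex set on which no locally Lipschitz increasing function on $X$ satisfies (1.2) (Section 4).

For increasing Lipschitz costs on a Banach lattice, with the Lipschitz metric, Section 5 gives the following classification.

| For every bounded closed $K\neq\emptyset$ | if and only if the lattice |
|---|---|
| the costs satisfying (1.2) are dense | has a lower $q$-estimate |
| the costs with a Lipschitz stable solution are dense | has a lower $2$-estimate |
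| the costs ill posed at accuracy $\epsilon$ form a porous set, for each $\epsilon>0$ | has finite cotype |
| the set of all ill-posed costs is porous | is lattice isomorphic to an $L_1$-space |

In infinite-dimensional $L_p$, $1\le p<\infty$, the optimal order is therefore exactly $p$. In a lattice without finite cotype no rate, however weak, serves all compact convex sets.

Closely related questions have been studied in vector optimization. Growth of order one corresponds to the super efficient points of Borwein and Zhuang [3]. Growth at other rates corresponds to the strictly efficient points of Bednarczuk [1]; see also [4]. Daniilidis, De Bernardi and Miglierina [6] prove that bounded closed convex sets have strictly efficient points when the cone has a bounded base, and give counterexamples without that assumption. A bounded base is our case $q=1$, and it excludes the natural cone of infinite-dimensional $L_p$ for $p>1$. Corollary 3.4 gives such points, with the optimal rate, for every cone with (A$_q$) and without convexity. Ekeland's principle for asymmetric distances (see [5]) is also related, but its estimate is in the asymmetric distance rather than the norm.

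We use porosity with respect to two metrics, as in [12, 13]. Let $d_1\le d_2$ be metrics on a set $Y$. A set $E\subset Y$ is *porous with respect to $(d_1,d_2)$*, with constant $\alpha\in(0,1)$, if there is $r_0>0$ such that every closed $d_2$-ball of radius $r\le r_0$ contains the center of a closed $d_1$-ball of radius $\alpha r$ which misses $E$.

## 2. Well-posedness of order $q$ and the property (A$_q$)

Let $X$ be a real Banach space ordered by a closed convex cone $X_+$ such that $0\le x\le y$ implies $\|x\|\le\|y\|$. The letter $K$ denotes a nonempty bounded closed subset of $X$, and $B_R=\{x:\|x\|\le R\}$. Following [11], put

$$\lambda(x)=\inf\{\|u\|:u\ge x\}.\tag{2.1}$$

This function is sublinear and increasing, and $0\le\lambda(x)\le\|x\|$. It vanishes on $-X_+$ and equals the norm on $X_+$. In a Banach lattice, $\lambda(x)=\|x^+\|$.

If $f:X\to\mathbb R$ is increasing and Lipschitz, then

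$$f(y)-f(x)\le \operatorname{Lip}(f)\,\lambda(y-x),\tag{2.2}$$

because $f(y)\le f(x+u)$ whenever $u\ge y-x$.

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. Problem (1.1) has *growth $\varphi$* if there are $c>0$ and $\bar x\in K$, with $f(\bar x)$ finite, such that

$$f(x)\ge f(\bar x)+c\varphi(\|x-\bar x\|),\qquad x\in K.$$

A point $\bar x\in K$ is a *$\varphi$-strict minimal element* of $K$ if, for some $c>0$,

$$\lambda(x-\bar x)\ge c\varphi(\|x-\bar x\|),\qquad x\in K.$$

For $\varphi(t)=t^q$ we speak of a problem *well posed of order $q$* and of a *strict minimal element of order $q$*.

**Proposition 2.1.** *Property (A$_q$) holds if and only if there is $M\ge1$ such that*

$$\sum_{i=1}^n\|v_i\|^q\le M\Big\|\sum_{i=1}^n v_i\Big\|^q\qquad\text{for all }n\text{ and all }v_1,\dots,v_n\in X_+.\tag{2.3}$$

*In this case every bounded monotone sequence converges.*

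*Proof.* Clearly (2.3) implies (A$_q$). If (2.3) fails, then for each $k$ there is a finite family in $X_+$ with $\|\sum v_i\|=2^{-k}$ and $\sum\|v_i\|^q\ge1$. Arrange these families consecutively in one series. The negatives of its partial sums form a bounded decreasing sequence which violates (A$_q$).

A bounded monotone sequence which is not Cauchy has a subsequence with infinitely many increments of norm at least some $\epsilon>0$. This contradicts (2.3). ∎

**Remark 2.2.** The following facts identify (A$_q$) in the usual spaces.

(i) If $X$ has cotype $q$, then (A$_q$) holds, since $\|\sum\pm v_i\|\le2\|\sum v_i\|$ for positive $v_i$. In a Hilbert space, (2.3) holds with $q=2$ and $M=4$.

(ii) A Banach lattice has a *lower $q$-estimate* if (2.3) holds for pairwise disjoint positive vectors. Up to the constant, this is equivalent to (2.3) itself. A Banach lattice has a lower $q$-estimate for some $q<\infty$ exactly when it has finite cotype. It has a lower $1$-estimate exactly when it is lattice isomorphic to an $L_1$-space. See [10, Sections 1.b and 1.f].

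(iii) In $L_p$, $1\le p<\infty$, inequality (2.3) holds with $q=p$ and $M=1$. If the space is infinite-dimensional, disjoint unit vectors show that it fails for $q<p$.

(iv) For $X_+\ne\{0\}$, property (A$_1$) says that the convex hull of the positive unit vectors has positive distance from $0$. By separation, this means that $X_+$ has a bounded base.

The next proposition uses the blocking argument familiar from the theory of cotype.

**Proposition 2.3.** *Assume that (A$_q$) fails for every $q<\infty$. Then for each $n$ there are $v_1,\dots,v_n\in X_+$ with $\|v_i\|\ge1$ and $\|\sum v_i\|\le3/2$.*

*Proof.* Suppose that there is no such family for some $n\ge2$. By induction, a sum of $n^k$ positive vectors of norm at least $t$ has norm at least $(3/2)^kt$. Put $p=\ln n/\ln(3/2)$. Then a sum of $j$ such vectors has norm at least $\frac23j^{1/p}t$.

Hence any finite positive family, arranged by decreasing norm, satisfies $\|v_j\|\le\frac32j^{-1/p}\|\sum v_i\|$. This gives (2.3) for $q>p$, a contradiction. ∎

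## 3. Variational principles

Our perturbation is the largest increasing minorant of a Borwein–Preiss perturbation. Passing to this minorant ordinarily destroys growth in downward directions. To recover it, we run the iteration of [2] with a second variable. This variable translates the whole perturbation downwards and earns a reward for doing so. Property (A$_q$) keeps the total reward finite.

**Theorem 3.1.** *Assume (2.3). Let $R>0$, $K\subset B_R$ and $r>0$. Let $f:K\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded from below and not identically $+\infty$. Then there are $\bar x\in K$ with $f(\bar x)<\infty$, points $a_k\in B_{11R}$, and numbers $\nu_k>0$ with $\sum_k\nu_k=r$, such that the convex increasing function*

$$g(x)=\inf_{w\ge x}\ \sum_k\nu_k\|w-a_k\|^q,\qquad x\in X,\tag{3.1}$$

*satisfies*

$$f(x)+g(x)\ge f(\bar x)+g(\bar x)+\frac{r}{4^qM}\|x-\bar x\|^q,\qquad x\in K.\tag{3.2}$$

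*Moreover, $0\le g(x)\le r(\|x\|+11R)^q$ on $X$. Monotonicity of the norm is not needed in this theorem.*

*Proof.* Replacing $f$ by $f/r$, we may assume that $r=1$. For $v\in X_+$ define

$$N(v)=\sup\Big\{\sum_{i=1}^n\|u_i\|^q:\ n\ge1,\ u_i\in X_+,\ \sum_{i=1}^n u_i=v\Big\}.$$

Functions of this kind are used in the renorming of lattices [10, Section 1.f]. By the definition and (2.3),

$$0\le N(v)\le M\|v\|^q,\qquad N(v+u)\ge N(v)+\|u\|^q\qquad(u,v\in X_+).\tag{3.3}$$

Set $\kappa=2^{-q-1}M^{-1}$, $\mu_0=1/2$, and $\mu_k=2^{-k-2}$ for $k\ge1$.

*Step 1: the iteration.* Choose $x_0\in K$ with $f(x_0)\le\inf f+R^q/2$, and let $v_0=0$. Suppose that $(x_j,v_j)\in K\times X_+$ have been chosen for $j\le k$. Put $y_j=x_j+v_j$ and

$$F_k(x,v)=f(x)+\sum_{j=0}^k\mu_j\|x+v-y_j\|^q-\kappa N(v),$$

$$m_k=\inf\{F_k(x,v):x\in K,\ v\ge v_k\},\qquad s_k=F_k(x_k,v_k).$$

By (3.3),

$$F_k(x,v)\ge\inf f+\tfrac12\|x+v-x_0\|^q-\tfrac12(\|v\|/2)^q.\tag{3.4}$$

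If $\|v\|\ge4R$, then $\|x+v-x_0\|\ge\|v\|/2$. So the right side of (3.4) is bounded from below on $K\times X_+$, and $-\infty<m_k\le s_k$. Choose $x_{k+1}\in K$ and $v_{k+1}\ge v_k$ such that

$$F_k(x_{k+1},v_{k+1})\le\min\{s_k,\ m_k+2^{-k}\mu_{k+1}\}.\tag{3.5}$$

The left side equals $s_{k+1}$. Thus $s_k$ decreases from $s_0=f(x_0)$ to a finite limit $s$.

*Step 2: convergence.* From (3.4) and $s_k\le f(x_0)$ we obtain $\|y_k-x_0\|^q\le R^q+(\|v_k\|/2)^q$. Therefore

$$\|v_k\|-2R\le\|y_k-x_0\|\le R+\|v_k\|/2.$$

It follows that $\|v_k\|\le6R$ and $\|y_k\|\le5R$. By (2.3), as in Proposition 2.1, the increasing sequence $\{v_k\}$ converges to some $\bar v$. Since $X_+$ is closed, $\bar v\ge v_k$ for all $k$.

For $j\ge k+1$ we have $v_j\ge v_k$, and so

$$m_k+\mu_{k+1}\|y_j-y_{k+1}\|^q\le F_{k+1}(x_j,v_j)\le s_j\le s_{k+1}\le m_k+2^{-k}\mu_{k+1}.$$

Hence $\{y_k\}$ is a Cauchy sequence, and $x_k=y_k-v_k$ converges to some $\bar x\in K$.

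*Step 3: minimality.* Let $F=\sup_kF_k$. Since $f$ is lower semicontinuous and $N(\bar v)\ge N(v_j)$, for each $k$ we have

$$F_k(\bar x,\bar v)\le\liminf_{j\to\infty}F_k(x_j,v_j)\le s.$$

Thus $F(\bar x,\bar v)\le s$, and in particular $f(\bar x)<\infty$. If $x\in K$ and $v\ge\bar v$, then (3.5) gives $s\le m_k+2^{-k}\le F(x,v)+2^{-k}$ for all $k$. Consequently,

$$F(x,v)\ge F(\bar x,\bar v)\qquad(x\in K,\ v\ge\bar v).\tag{3.6}$$

*Step 4: growth.* Define

$$P(w)=\tfrac14\|w-\bar x\|^q+\sum_{j=0}^\infty\mu_j\|w-(y_j-\bar v)\|^q.$$

The coefficients sum to $1$ and the centers lie in $B_{11R}$. They are the required $\nu_k$ and $a_k$. Since $P$ is convex, $g(x)=\inf_{w\ge x}P(w)$ is convex. It is increasing, and $0\le g\le P$.

Let $x\in K$ and $w\ge x$. Apply (3.6) with $v=\bar v+(w-x)$. By (3.3) and $\kappa\le1/4$,

$$\begin{aligned}f(x)+P(w)&\ge f(\bar x)+P(\bar x)+\kappa\|w-x\|^q+\tfrac14\|w-\bar x\|^q\\&\ge f(\bar x)+g(\bar x)+2^{1-q}\kappa\|x-\bar x\|^q.\end{aligned}$$

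Taking the infimum over $w\ge x$ gives (3.2). ∎

**Corollary 3.2.** *Let $K$ and $f$ be as in Theorem 3.1.*

(1) *Assume that $X$ is reflexive and that (A$_q$) holds with $q>1$. Then there is a convex increasing $g\in C^1(X)$ such that the problem for $f+g$ on $K$ is well posed of order $q$. Both $g$ and $g'$ can be made arbitrarily small on any prescribed bounded set.*

(2) *If $X$ is a Hilbert space, then for every $r>0$ there are $a\in B_{11R}$ and $\bar x\in K$ such that*

$$f(x)+r\lambda(x-a)^2\ge f(\bar x)+r\lambda(\bar x-a)^2+\frac r{64}\|x-\bar x\|^2,\qquad x\in K.$$

*Proof.* (1) A reflexive space has an equivalent norm which is Fréchet differentiable away from $0$ (see [7]). Inequality (2.3) holds in that norm with another constant, so we may apply Theorem 3.1 there. The sum $P$ in (3.1) is then Fréchet differentiable, convex and coercive.

By reflexivity, for each $x$ there is $w\ge x$ with $g(x)=P(w)$. Since $g(x+h)\le P(w+h)$ and $g$ is convex,

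$$P(w)-P(w-h)\le g(x+h)-g(x)\le P(w+h)-P(w).$$

Thus $g$ is Fréchet differentiable everywhere and, being convex, of class $C^1$. The bound on $g$ and convexity show that $g$ and $g'$ are $O(r)$ on bounded sets.

(2) Take $q=2$ and $M=4$. Then $P(w)=r\|w-a\|^2+\text{const}$, where $a=r^{-1}\sum\nu_ka_k$. Hence $g(x)=r\lambda(x-a)^2+\text{const}$. ∎

The perturbation $\lambda(\cdot-\bar x)$ used in [11, 13] also gives growth of order $q$, provided that its center is chosen correctly.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, for every $\rho>0$ there is $\bar x\in K$ such that*

$$f(x)+\rho\lambda(x-\bar x)\ge f(\bar x)+\frac{\rho}{60^qMR^{q-1}}\|x-\bar x\|^q,\qquad x\in K.\tag{3.7}$$

*Proof.* Apply Theorem 3.1 with $r=\rho/(15^qR^{q-1})$. Then $0\le g\le\rho R$ on $B_{4R}$, so the convex function $g$ is $\rho$-Lipschitz on $B_{3R}$.

For $x\in K$, the infimum defining $\lambda(x-\bar x)$ may be restricted to vectors $u\ge x-\bar x$ with $\|u\|\le2R$. For these vectors, $g(x)\le g(\bar x+u)\le g(\bar x)+\rho\|u\|$. Hence $g(x)-g(\bar x)\le\rho\lambda(x-\bar x)$, and (3.2) gives (3.7). ∎

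**Corollary 3.4.** *Assume (A$_q$). For every $x_0\in K$ and $\epsilon>0$, the set $K$ has a strict minimal element $\bar x$ of order $q$ with $\lambda(\bar x-x_0)\le\epsilon$. In particular, for any gauge $\varphi$, every $\varphi$-strict minimal element is a norm limit of strict minimal elements of order $q$.*

*Proof.* Apply (3.7) to $f=\lambda(\cdot-x_0)$ with $\rho=\epsilon/(2R)$. Taking $x=x_0$ gives $\lambda(\bar x-x_0)\le\epsilon$. Since $f(x)-f(\bar x)\le\lambda(x-\bar x)$, the point $\bar x$ is strict of order $q$. If $x_0$ is $\varphi$-strict with constant $c$, then $c\varphi(\|\bar x-x_0\|)\le\epsilon$, which proves the last assertion. ∎

**Remark 3.5.** A minimizer of $f$ need not be a suitable center. In $\ell_2$, let $K=\{0\}\cup\{k^{-1}e_1-e_k:k\ge2\}$ and $f=\lambda$. For every $\rho>0$, the function $f+\rho\lambda$ has the unique minimizer $0$ on $K$, and $0$ is a minimal element of $K$. Yet the other points of $K$ form a minimizing sequence with no convergent subsequence.

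## 4. Sets without strict minimal elements

We now show that (A$_q$) is necessary. We use sets in which one can move a long way down from every point, at the price of a very small move up.

Let $v_1,\dots,v_n\in X_+$ have sum $v$, and let $\tau_1,\dots,\tau_n>0$ have sum $1$. Define

$$C=\Big\{\sum_i a_iv_i:\ a\in[0,1]^n,\ \sum_i\tau_ia_i=\tfrac12\Big\},\tag{4.1}$$

$$Z=\{z_0,\dots,z_{n-1}\},\qquad z_j=\Big(\sum_{i\le j}\tau_i\Big)v+\sum_{i>j}v_i\quad(0\le j\le n).\tag{4.2}$$

Note that $z_n=z_0$. Both sets lie in the order interval $[0,2v]$, and $C$ is nonempty, compact and convex.

**Lemma 4.1.** *Let $S$ be $C$ or $Z$. For every $x\in S$ there are $y\in S$ and an index $i$ such that*

$$\lambda(y-x)\le\tau_i\|v\|,\qquad\lambda(x-y)\ge\tfrac12\|v_i\|-\tau_i\|v\|.\tag{4.3}$$

*Proof.* If $x=z_{i-1}\in Z$, take $y=z_i$. Then $y-x=\tau_iv-v_i$.

If $x=\sum a_jv_j\in C$, choose $i$ with $a_i\ge1/2$ and put $a_j'=a_j+\tau_i(1-a_j)-\frac12\delta_{ij}$. Then $a'\in[0,1]^n$ and $\sum\tau_ja_j'=1/2$, so $y=\sum a_j'v_j\in C$.

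In both cases $y-x=\tau_iu-\theta v_i$, where $0\le u\le v$ and $\theta\ge1/2$. This gives the first inequality. The second follows from $\theta\|v_i\|=\lambda(\theta v_i)\le\lambda(x-y)+\tau_i\|v\|$. ∎

**Theorem 4.2.**

(1) *Assume that (A$_q$) fails. Then there are a compact convex set and a compact totally disconnected set, each of which, denoted by $K$, has the following property:*

**(P)** *for every $x\in K$ and every integer $k\ge1$ there is $y\in K$ with $\lambda(x-y)>0$ and $\lambda(y-x)\le k^{-1}\lambda(x-y)^q$.*

*Such a set has no strict minimal element of order $q$. No locally Lipschitz increasing function on $X$ gives a problem on it which is well posed of order $q$.*

(2) *Assume that (A$_q$) fails for every $q<\infty$, and let $\varphi$ be any gauge. Then there is a compact convex set $K$ with no $\varphi$-strict minimal element, on which no locally Lipschitz increasing function on $X$ has growth $\varphi$.*

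*Proof.* (1) Let $0<\rho_k\le2^{-k}$. Since (2.3) fails, for each $k$ there is a finite family of nonzero positive vectors with

$$\|v\|=\rho_k,\qquad\sigma:=\sum_i\|v_i\|^q\ge4^qk.$$

Put $\tau_i=\|v_i\|^q/\sigma$, and let $C_k$ and $Z_k$ be the sets (4.1) and (4.2). Since $\|v_i\|\le\|v\|\le1$,

$$\tau_i\|v\|\le k^{-1}(\|v_i\|/4)^q\le\|v_i\|/4.$$

The point $y$ of Lemma 4.1 therefore satisfies $\lambda(x-y)\ge\|v_i\|/4$ and $\lambda(y-x)\le k^{-1}\lambda(x-y)^q$.

The sets

$$\Big\{\sum_{k=1}^\infty x_k:x_k\in C_k\Big\},\qquad\Big\{\sum_{k=1}^\infty x_k:x_k\in Z_k\Big\}\tag{4.4}$$

are compact, and the first is convex. Changing only the $k$th summand shows that both have (P).

We may choose the numbers $\rho_k$ successively so that $\rho_{k+1}\le\rho_k/2$ and distinct points of the finite set $Z_1+\dots+Z_k$ are more than $8\rho_{k+1}$ apart. For each $k$, the second set in (4.4) is then covered by finitely many disjoint closed balls of radius $4\rho_{k+1}$. Hence it is totally disconnected.

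With $\varphi(t)=t^q$, property (P) implies the following:

$$\text{for all }x\in K\text{ and }k\ge1\text{ there is }y\in K\setminus\{x\}\text{ with }\lambda(y-x)\le k^{-1}\varphi(\|y-x\|).\tag{4.5}$$

This excludes $\varphi$-strict minimal elements. Now let $f$ be increasing and $L$-Lipschitz near $x$. Since $K$ is bounded, $\lambda(y-x)\to0$ in (4.5) as $k\to\infty$. So the argument for (2.2) gives $f(y)-f(x)\le Lk^{-1}\varphi(\|y-x\|)$ for large $k$. Thus $f$ does not have growth $\varphi$ at $x$.

(2) For each $k$, take $n\ge6$ with $1/n\le k^{-1}\varphi(2^{-k-2})$. Multiply the vectors of Proposition 2.3 by $2^{-k}$, and form $C_k$ with $\tau_i=1/n$. Then (4.3) gives $\|y-x\|\ge2^{-k-2}$ and $\lambda(y-x)\le1/n$. The first set in (4.4) satisfies (4.5), and we conclude as above. ∎

Continuous convex functions are locally Lipschitz. So if (A$_q$) fails, no continuous convex increasing perturbation, of any size, gives growth of order $q$ to $f=0$ on the convex set in (1).

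## 5. Spaces of increasing functions

Let $\mathcal A$ be either the set of all increasing Lipschitz functions $X\to\mathbb R$ or the set of the convex ones. All results below hold for both choices. Define

$$d_s(f,h)=|f(0)-h(0)|+\operatorname{Lip}(f-h),\qquad d_w(f,h)=\sup_{x\in X}\frac{|f(x)-h(x)|}{1+\|x\|}.$$

Then $d_w\le d_s$, and $(\mathcal A,d_s)$ is complete. For $f\in\mathcal A$, $y\in B_R$ and $t\ge0$,

$$f+t\lambda(\cdot-y)\in\mathcal A,\qquad d_s\big(f,f+t\lambda(\cdot-y)\big)\le(1+R)t.\tag{5.1}$$

The problem for $f$ on $K$ is *stable with exponent $\theta>0$* if there are $\bar x\in K$ and $c>0$ such that

$$\limsup_{j\to\infty}\|x_j-\bar x\|\le c\,d_s(f,h)^\theta$$

for every $h\in\mathcal A$ and every minimizing sequence $\{x_j\}$ of $h$ on $K$. Lipschitz stability is the case $\theta=1$.

**Theorem 5.1.** *For $1\le q<\infty$, the following assertions are equivalent:*

(1) *property (A$_q$) holds;*

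(2) *for every $K$, the functions whose problem on $K$ is well posed of order $q$ are dense in $(\mathcal A,d_s)$;*

(3) *every $K$ has a strict minimal element of order $q$;*

(4) *every compact convex $K$ has a strict minimal element of order $q$.*

*If $q>1$, they are also equivalent to each of the following:*

(5) *for every $K$, the functions whose problem on $K$ is stable with exponent $1/(q-1)$ are dense in $(\mathcal A,d_s)$;*

(6) *for every compact convex $K$, there is at least one such function.*

*Proof.* Theorem 3.3 and (5.1) give (1)⇒(2), and (2.2) gives (2)⇒(3). The implications (3)⇒(4) and (5)⇒(6) are trivial. Theorem 4.2 gives (4)⇒(1).

Suppose that $f$ satisfies (1.2), and let $x\in K$ satisfy $h(x)\le\inf_Kh+\delta$. Then

$$c\|x-\bar x\|^q\le f(x)-f(\bar x)\le d_s(f,h)\|x-\bar x\|+\delta.\tag{5.2}$$

This proves (2)⇒(5).

Finally, assume that (1) fails, and let $K\subset B_R$ be a compact convex set with (P). Suppose that the problem for some $f\in\mathcal A$ is stable with exponent $1/(q-1)$ at $\bar x$. Taking $h=f$ shows that $\bar x$ minimizes $f$ on $K$. Fix $L>\operatorname{Lip}(f)$. Given $k$, take $y$ from (P) for the point $\bar x$, and put

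$$d=\lambda(\bar x-y)>0,\qquad t=2Ld^{q-1}/k,\qquad h=f+t\lambda(\cdot-y).$$

A minimizer $x$ of $h$ on $K$ satisfies, by (2.2),

$$f(\bar x)+t\lambda(x-y)\le h(x)\le f(y)\le f(\bar x)+Ld^q/k.$$

Hence $\lambda(x-y)\le d/2$, and so $\|x-\bar x\|\ge\lambda(\bar x-y)-\lambda(x-y)\ge d/2$. Stability and (5.1) now give

$$d/2\le c\big(2L(1+R)/k\big)^{1/(q-1)}d,$$

which is false for large $k$. Thus (6)⇒(1). ∎

We turn to porosity. Denote by $E_\epsilon(K)$ the set of all $f\in\mathcal A$ which are *ill posed at accuracy $\epsilon$*, that is,

$$\operatorname{diam}\{x\in K:f(x)\le\inf\nolimits_Kf+\delta\}\ge\epsilon\qquad\text{for all }\delta>0.$$

Put $E(K)=\bigcup_{\epsilon>0}E_\epsilon(K)$. A function lies outside $E(K)$ exactly when it has a unique minimizer on $K$ to which all minimizing sequences converge in norm.

**Lemma 5.2.** *Let $S\subset B_R$ be compact and totally disconnected, and let $\bar x$ minimize $f\in\mathcal A$ on $S$. Assume that $y\in S$ and $t>0$ satisfy*

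$$t\lambda(\bar x-y)>\operatorname{Lip}(f)\,\lambda(y-\bar x).$$

*Then some $h\in\mathcal A$ with $d_s(f,h)\le(1+R)t$ has at least two minimizers on $S$.*

*Proof.* Put $f_s=f+s\lambda(\cdot-y)$ for $0\le s\le t$. Suppose that each $f_s$ has a unique minimizer on $S$. By compactness, this minimizer depends continuously on $s$. Since $S$ is totally disconnected, it equals $\bar x$ for all $s$. But (2.2) gives $f_t(y)<f_t(\bar x)$, a contradiction. ∎

**Theorem 5.3.** *The following assertions are equivalent:*

(1) *property (A$_q$) holds for some $q<\infty$;*

(2) *there is a gauge $\varphi$ such that every compact convex $K$ has a $\varphi$-strict minimal element;*

(3) *for every $K$ and $\epsilon>0$, the set $E_\epsilon(K)$ is porous with respect to $(d_w,d_s)$;*

(4) *for every $K$ and $\epsilon>0$, the set $E_\epsilon(K)$ is porous with respect to $(d_s,d_s)$.*

*For a Banach lattice, they hold exactly when it has finite cotype. If (2.3) holds, $K\subset B_R$, $R\ge1$ and $\epsilon\le1$, the porosity constants in (3) and (4) can be taken to be $c\epsilon^q$ and $c\epsilon^{q-1}$ respectively, where $c>0$ depends only on $q$, $M$ and $R$.*

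*Proof.* Theorems 5.1 and 4.2(2) give (1)⇔(2). The inequality $d_w\le d_s$ gives (3)⇒(4). The statement on lattices follows from Remark 2.2(ii).

*(1)⇒(3) and the constants.* It suffices to consider $R\ge1$ and $\epsilon\le1$. Put $b=(60^qMR^{q-1}(1+R))^{-1}$. Let $f\in\mathcal A$ and $r>0$. Theorem 3.3 with $\rho=r/(1+R)$ gives $\bar f\in\mathcal A$ and $\bar x\in K$ such that

$$d_s(f,\bar f)\le r,\qquad\bar f(x)\ge\bar f(\bar x)+br\|x-\bar x\|^q\quad(x\in K).\tag{5.3}$$

Let $h\in\mathcal A$, and let $x\in K$ satisfy $h(x)\le\inf_Kh+\delta$. If $d_w(h,\bar f)\le\alpha r$, then

$$br\|x-\bar x\|^q\le2(1+R)\alpha r+\delta.$$

For $\alpha=b(\epsilon/3)^q/(3+3R)$ and small $\delta$, this forces $\|x-\bar x\|\le\epsilon/3$. So $h\notin E_\epsilon(K)$.

If instead $d_s(h,\bar f)\le\alpha r$, then as in (5.2),

$$br\|x-\bar x\|^q\le\alpha r\|x-\bar x\|+\delta.$$

The same conclusion follows with

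$$\alpha=\tfrac b2(\epsilon/3)^{q-1}.\tag{5.4}$$

*(4)⇒(1).* Assume that (1) fails. By Remark 2.2(i), $X$ is infinite-dimensional. The cone is closed and contains no line, so positive continuous functionals separate points. Choose two linearly independent ones, $\ell_1$ and $\ell_2$, and vectors $u_1,u_2$ with $\ell_i(u_j)=\delta_{ij}$. Let

$$Qx=x-\ell_1(x)u_1-\ell_2(x)u_2.$$

We claim that for every $\eta>0$ there is a nonempty finite set $S(\eta)\subset B_4\cap\ker\ell_1\cap\ker\ell_2$ with two properties:

- distinct points of $S(\eta)$ are at least $1/8$ apart;
- for each $x\in S(\eta)$ there is $y\in S(\eta)$ with $\lambda(y-x)\le\eta$ and $\lambda(x-y)\ge1/8$.

Take $n^2$ vectors from Proposition 2.3 and split them into $n$ groups of $n$. For one group $v_1,\dots,v_n$, the sum $v$ satisfies $(\ell_1+\ell_2)(v)\le3\|\ell_1+\ell_2\|/(2n)$. Also $\|v\|\le3/2$. Form the set $Z$ of (4.2) with $\tau_i=1/n$. For $0\le j<l<n$ and $\theta=(l-j)/n$,

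$$z_l-z_j=\theta v-\sum_{j<i\le l}v_i=\sum_{i\notin(j,l]}v_i-(1-\theta)v.$$

Both sums have norm at least $1$, and one of $\theta$, $1-\theta$ is at most $1/2$. Hence $\|z_l-z_j\|\ge1/4$. Since $0\le z_j\le2v$, we have $\|Qz_j-z_j\|=O(1/n)$ uniformly in $j$. By (4.3), the set $Q(Z)$ has the claimed properties for large $n$.

Now put

$$t_k=1/k,\qquad\gamma_k=(t_k-t_{k+1})^2,\qquad p_k=t_k\ell_1+\ell_2,$$

$$K_k=-2t_ku_1+t_k^2u_2+S(\gamma_k/k).$$

Let $K$ be the closure of $\bigcup_kK_k$. It lies in some ball $B_R$; let $D>0$ be its diameter. On $K_j$, the positive functional $p_k$ equals $(t_j-t_k)^2-t_k^2$. Thus $p_k$ is constant on $K_k$ and exceeds that constant by at least $\gamma_k$ on $K\setminus K_k$.

Fix $\alpha\in(0,1)$ and $r>0$. Choose $k$ so large that

$$\frac{3D(\|\ell_1\|+\|\ell_2\|)+1}{k}<\frac{\alpha}{8(1+R)},\tag{5.5}$$

and let $f=3Dr\gamma_k^{-1}p_k\in\mathcal A$. If $d_s(h,f)\le2r$, then

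$$h(x)-h(x')\ge3Dr-2Dr>0\qquad(x\in K\setminus K_k,\ x'\in K_k).$$

So such an $h$ has the same minimizers on $K$ as on $K_k$.

Take any $\bar f\in\mathcal A$ with $d_s(\bar f,f)\le r$. Let $\bar x$ minimize it on $K_k$, and choose $y\in K_k$ with $\lambda(y-\bar x)\le\gamma_k/k$ and $\lambda(\bar x-y)\ge1/8$. We have $\operatorname{Lip}(\bar f)\le r(3D\gamma_k^{-1}\|p_k\|+1)$. By (5.5), Lemma 5.2 applies to $\bar f$ on $K_k$ with $t=\alpha r/(1+R)$.

It gives $h\in\mathcal A$ with $d_s(h,\bar f)\le\alpha r$ and with two minimizers on $K_k$. Since $d_s(h,f)\le 2r$, these are minimizers on $K$, and so $h\in E_{1/8}(K)$. As $\alpha$, $r$ and $\bar f$ were arbitrary, $E_{1/8}(K)$ is not porous with respect to $(d_s,d_s)$. ∎

**Remark 5.4.** In infinite-dimensional $L_p$, $1<p<\infty$, the exponent in (5.4) with $q=p$ is optimal among bounds uniform in $K\subset B_2$. Form $Z$ from $n\ge2$ disjoint positive vectors of norm $n^{-1/p}$, with $\tau_i=1/n$, and put $\epsilon=n^{-1/p}/2$. Distinct points of $Z$ are at least $\epsilon$ apart, and

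$$\lambda(z_i-z_{i-1})\le1/n,\qquad\lambda(z_{i-1}-z_i)\ge\epsilon.$$

Apply Lemma 5.2 with $t=2r/(n\epsilon)$. Every $\bar f\in\mathcal A$ with $d_s(\bar f,0)\le r$ is then within $d_s$-distance $6\cdot2^p\epsilon^{p-1}r$ of $E_\epsilon(Z)$.

Our last result shows that density in Theorem 5.1(2) can be strengthened to genericity only under (A$_1$).

**Theorem 5.5.** *If (A$_1$) holds, then $E(K)$ is porous with respect to $(d_s,d_s)$ for every $K$. If (A$_1$) fails, there is a compact $K$ for which $E(K)$ is dense in $(\mathcal A,d_s)$. For this $K$, the functions whose problem is well posed of some finite order form a set of the first category.*

*Proof.* For $q=1$, neither the function $\bar f$ in (5.3) nor the constant (5.4) depends on $\epsilon$. This proves the first assertion.

If (A$_1$) fails, take the totally disconnected set $K$ of Theorem 4.2(1) with $q=1$. Let $f\in\mathcal A$, and let $\bar x$ minimize $f$ on $K$. By (P), Lemma 5.2 applies with $t=(\operatorname{Lip}(f)+1)/k$ for every $k$. Hence $E(K)$ is dense.

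For integers $j,m\ge1$, consider the set of $f\in\mathcal A$ which satisfy (1.2) with $c=1/j$ and exponent $m$ at some point of $K$. This set is closed because $K$ is compact, and it misses $E(K)$. So it is nowhere dense. Since $K$ is bounded, every function whose problem is well posed of some finite order belongs to one of these sets. ∎

## References

[1] E. M. Bednarczuk, *Stability analysis for parametric vector optimization problems*, Dissertationes Math. **442** (2007).

[2] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

[3] J. M. Borwein and D. Zhuang, *Super efficiency in vector optimization*, Trans. Amer. Math. Soc. **338** (1993), 105–122.

[4] E. Casini and E. Miglierina, *The geometry of strict maximality*, SIAM J. Optim. **20** (2010), 3146–3160.

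[5] S. Cobzaş, *Completeness in quasi-metric spaces and Ekeland variational principle*, Topology Appl. **158** (2011), 1073–1084.

[6] A. Daniilidis, C. A. De Bernardi, and E. Miglierina, *ABB theorems: results and limitations in infinite dimensions*, J. Optim. Theory Appl. **207** (2025), Article 38.

[7] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[8] R. Deville and J. P. Revalski, *Porosity of ill-posed problems*, Proc. Amer. Math. Soc. **128** (2000), 1117–1124.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[11] A. M. Rubinov and A. J. Zaslavski, *Existence and uniqueness of a solution for a minimization problem with a generic increasing function*, J. Austral. Math. Soc. Ser. A **67** (1999), 85–103.

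[12] A. J. Zaslavski, *Well-posedness and porosity in optimal control without convexity assumptions*, Calc. Var. Partial Differential Equations **13** (2001), 265–293.

[13] A. J. Zaslavski, *Existence of solutions of minimization problems with an increasing cost function and porosity*, Abstr. Appl. Anal. **2003** (2003), no. 11, 651–670.
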